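# Exact Simulation of Resolvent Methods and the Proximal ADMM by Approximate Subproblem Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that approximate versions of resolvent methods need not be derived one at a time. Take any deterministic method that accesses a maximal monotone operator $T$ only through resolvents, with stepsizes bounded away from zero. Suppose its subproblems can be solved to a fixed relative tolerance, measured from a given guess. Using only such solutions, we answer the method's requests so that its entire infinite run is an *exact* run on a second maximal monotone operator. That operator has the same zeros and range as $T$, is a subdifferential if $T$ is, and has resolvent residuals within a relative distance $\delta$ of those of $T$. Convergence theorems and residual bounds valid for all maximal monotone operators therefore carry over with unchanged constants. The $k^{\text{th}}$ request costs $O(\log(k/\delta))$ approximate solutions, and this order is optimal for deterministic simulations of the type we construct. Four solutions per request suffice if the method's analysis compares each iterate only with its predecessor and with the solutions. For inner solvers that converge uniformly relative to their starting error, the results cover the proximal alternating direction method of multipliers (ADMM), with an arbitrary constraint matrix and both subproblems inexact.

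## 1 Introduction

Let $f:\mathbb{R}^n\to(-\infty,+\infty]$ and $g:\mathbb{R}^m\to(-\infty,+\infty]$ be closed proper convex, and let $M$ be an $m\times n$ matrix. Our motivating problem is

$$\min\{f(x)+g(z)\mid Mx=z\}. \tag{P}$$

With parameters $c,\tau>0$, one step of the proximal ADMM [5] takes a pair $(\bar x,\bar p)$ to the pair $(x,p)$ given by

$$z=\arg\min_z\left\{g(z)-\langle \bar p,z\rangle+\tfrac c2\|M\bar x-z\|^2\right\} \tag{1}$$

$$p=\bar p+c(M\bar x-z) \tag{2}$$

$$x=\arg\min_x\left\{f(x)+\langle p,Mx\rangle+\tfrac c2\|Mx-z\|^2+\tfrac\tau2\|x-\bar x\|^2\right\}. \tag{3}$$

Setting $\tau=0$ gives the classical ADMM. The step evaluates a resolvent of a maximal monotone operator [6, 11]. It can therefore be placed inside many outer schemes, including relaxation, inertia, anchoring, restarts, and safeguarded Anderson acceleration [8].

In applications, (1) and (3) must often be solved iteratively. The classical theory requires summable errors [6, 17]. Eckstein and Yao [7] gave criteria that use only subgradients of the subproblem objectives, one of them derived from the relative error criterion of Solodov and Svaiter [18]. Later work treats the proximal ADMM [1], inertial variants [2], degenerate preconditioners [3], and Halpern acceleration [21]. Each of these results has its own convergence proof, and the admissible errors depend on the outer scheme. For example, Yang et al. [21] show that the reflected Halpern iteration retains its rate for all errors of sizes $\epsilon_k$ only if $\sum_k k\epsilon_k<\infty$. A scheme with long steps or discontinuous adaptive decisions may have no stability property on which to base such an analysis.

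This paper asks whether a single approximation procedure can serve every outer scheme, without any knowledge of why the scheme works. Our main result, Proposition 9, gives such a procedure for all deterministic methods that use a maximal monotone operator $T$ only through resolvents with stepsizes bounded away from zero. The procedure absorbs each subproblem error into a smooth convex function $\phi$, built during the run, so that all of its answers are exact resolvent values of

$$\hat T=\left(T^{-1}+\nabla\phi\right)^{-1}. \tag{4}$$

The operators $T$ and $\hat T$ have the same zeros, and every residual given to the method is a value of $T$ at a computed point. Thus the convergence theory of the exact method applies as it stands. The subproblem solver must meet a Solodov-Svaiter test with a fixed tolerance, *shifted* by a guess of the residual.

The closest earlier result we know is the transfer theorem of Kerger, Molinaro, Jiang, and Basu [12], from which we take the idea of supplying a black-box algorithm with exact data for a nearby problem. They convert $k$ first-order replies of accuracy $\eta$ into exact replies for a convex function within $2\eta k$ of the true one. There, the error grows with $k$ and the minimizers may move. Our result concerns resolvents, holds for infinite runs, and preserves the solution set. Greenbaum's analysis of the Lanczos process [9] is an older result of the same general kind. Operators of the form (4), with $\phi$ fixed in advance, are known as Bregman-Yosida regularizations; see [14].

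Section 2 sets up the model. Section 3 develops the simulation, together with a variant having bounded work and storage, and Section 4 applies both to (P). Section 5 proves that the logarithmic cost is necessary for deterministic simulations of the form (4). It also proves that one unshifted relative-error solution per request cannot give a comparable simulation, for any prescribed sequence of tolerances.

Only conclusions whose hypotheses $\hat T$ inherits will transfer. In general, $\hat T$ does not inherit linearity, polyhedrality, or the split form of (P). Since $\hat T$ depends on the run, we make no claim about bounds in expectation for randomized methods. We assume exact arithmetic throughout and have not optimized the constants.

## 2 Formalizing Resolvent Methods and Approximate Solutions

Let $\mathcal H$ be a real Hilbert space and let $T:\mathcal H\rightrightarrows\mathcal H$ be maximal monotone. We identify operators with their graphs and use standard facts about them from [4].

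A *step operator* is a bounded self-adjoint operator $P\succeq I$. This is only a normalization: if a method uses operators $P\succeq\lambda I$ for a fixed $\lambda>0$, we replace $T$ by $\lambda T$ and $P$ by $P/\lambda$. By Minty's theorem, each $w\in\mathcal H$ determines a unique pair with

$$(u,v)\in T\qquad\qquad u+Pv=w. \tag{5}$$

We call $w$ the *center*, $u$ the *resolvent value*, and $v$ the *residual*. We write $v=V_T^P(w)$, omitting $P$ when $P=I$.

If $(u^*,v^*)$ solves (5) and $(u,v)$ is any pair in $T$, monotonicity gives $\langle u+Pv-w,v-v^*\rangle\ge\|v-v^*\|^2$. Hence

$$\|v-V_T^P(w)\|\le\|u+Pv-w\|\qquad\forall\,(u,v)\in T. \tag{6}$$

In particular, $V_T^P$ is nonexpansive.

**Definition 1.** *A resolvent method is a deterministic rule that, for $k=1,2,\dots$, issues a request $(w^k,P_k)$, consisting of a center and a step operator, and receives an answer $(\hat u^k,v^k)$. Each request is an arbitrary function of the earlier answers and does not otherwise depend on $T$. A run is exact for $T$ if every answer solves (5) for the corresponding request. When $T=\partial F$, the answers may also include the values $F(\hat u^k)$.*

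We model the subproblem solver as follows.

**Assumption 2.** *There is a procedure $\mathcal S$ that, given a center $w$, one of the step operators $P$ used by the method, and a shift $a\in\mathcal H$, returns a pair $(u,v)=\mathcal S(w,P,a)$ such that*

$$(u,v)\in T\qquad\qquad\|u+Pv-w\|\le\tfrac1{40}\|v-a\|. \tag{7}$$

For $a=0$ and $P=I$, condition (7) is the test in [7, Definition 8], up to a change in the tolerance. For general $a$, it is that test applied to the operator $T-a$ at the center $w-a$. The shift is a guess of the residual, and $w-Pa$ is the corresponding warm start. The use of an earlier residual as such a guess is familiar from Popov's method [16].

**Lemma 3.** *Let $(u^l,v^l)\in T$, let $d_l=\|u^l+Pv^l-w\|$, and let $\Delta=\|a-V_T^P(w)\|$. Then $(u^l,v^l)$ satisfies (7) whenever $d_l\le\Delta/41$. In particular, if $d_l\to0$ and $\Delta>0$, it satisfies (7) for all large $l$.*

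*Proof.* By (6), $\|v^l-a\|\ge\Delta-d_l\ge40d_l$. $\square$

Thus any solver with $d_l\to0$ fulfills Assumption 2, provided that it recognizes an exact warm start. Section 4 verifies the assumption for (P).

## 3 Exact Simulation Derived through Regularization

Throughout this section, we fix $\delta\in(0,1/40]$.

### 3.1 Background: regularizing the inverse operator

**Definition 4.** *A $\delta$-correction is a monotone, $\delta$-Lipschitz map $N:\mathcal H\to\mathcal H$ with $N(0)=0$. For such a map, let*

$$T_N=(T^{-1}+N)^{-1}=\{(u+N(v),v)\mid(u,v)\in T\}.$$

**Lemma 5.** *Let $N$ be a $\delta$-correction and let $Z=\operatorname{zer}T$.*

1. *$T_N$ is maximal monotone and has the same zeros and range as $T$.*
2. *$\|V_{T_N}^P(w)-V_T^P(w)\|\le\delta\|V_{T_N}^P(w)\|$ for all $w$ and $P$.*
3. *If $\operatorname{dist}(u,Z)\le\kappa\|v\|$ for all $(u,v)\in T$ with $\|v\|\le r$, then $T_N$ has the same property with $\kappa+\delta$ in place of $\kappa$.*

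*Suppose further that $N=\nabla\phi$, where $\phi$ is convex and $\phi(0)=0$.*

4. *If $T$ is $\mu$-strongly monotone, then $T_N$ is $\mu/(1+\delta\mu)$-strongly monotone.*
5. *If $T=\partial F$ with $F$ closed proper convex, then $T_N=\partial\hat F$ for $\hat F=(F^*+\phi)^*$. Moreover, $\inf\hat F=\inf F$, and for $(u,v)\in T$,*

$$\hat F(u+\nabla\phi(v))=F(u)+\langle\nabla\phi(v),v\rangle-\phi(v)\ge F(u). \tag{8}$$

*Proof.* The sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone. The rest of part 1 is immediate from $N(0)=0$. If $v=V_{T_N}^P(w)$, then $v=V_T^P(w-N(v))$, so part 2 follows from nonexpansiveness and $\|N(v)\|\le\delta\|v\|$. The latter inequality also gives part 3.

For part 4, let $\Delta$ denote differences between two graph points. Since $\nabla\phi$ is $1/\delta$-cocoercive,

$$\langle\Delta u+\Delta N,\Delta v\rangle\ge\mu\|\Delta u\|^2+\tfrac1\delta\|\Delta N\|^2\ge\tfrac{\mu}{1+\delta\mu}\|\Delta u+\Delta N\|^2.$$

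For part 5, we have $\partial(F^*+\phi)=T^{-1}+N$ and $\inf\hat F=-F^*(0)-\phi(0)=\inf F$. Fenchel's equality, applied to $F$ and to $\hat F$, gives the equation in (8). The inequality follows from $0=\phi(0)\ge\phi(v)-\langle\nabla\phi(v),v\rangle$. $\square$

### 3.2 Common elements of the simulation algorithms

Fix a $\delta$-correction $N$ and a request $(w,P)$, and let $v^\circ=V_{T_N}^P(w)$. A *sweep from $a$* makes one call to $\mathcal S$ and produces the triple $(u,v,e)$ given by

$$(u,v)=\mathcal S(w-N(a),P,a)\qquad\qquad e=w-u-Pv-N(v). \tag{9}$$

**Lemma 6.** *Every sweep from $a$ satisfies*

$$\|v-v^\circ\|\le\|e\|\le\tfrac1{20}\|v-a\|\le\tfrac1{19}\|a-v^\circ\|. \tag{10}$$

*Proof.* The first inequality is (6) applied to $(u+N(v),v)\in T_N$. By (7),

$$\|e\|\le\tfrac1{40}\|v-a\|+\|N(v)-N(a)\|,$$

which gives the second. These two imply $\|v-a\|\le\|a-v^\circ\|+\frac1{20}\|v-a\|$, which gives the third. $\square$

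We will need $e$ to be small compared with the distance from $v$ to *every* previously reported residual. That distance may be arbitrarily small, so merely repeating sweeps gives no bound on the work. Instead, we first search for a good shift among the old residuals.

Call $a$ a *pivot* of a finite set $S$ if, among the points of $S$, it minimizes the radius of the smallest closed ball about $a$ containing more than half of $S$. Such balls are a standard device in nearest neighbor search; see [10].

---

**Algorithm 3.2.1** Search among the recorded residuals

---

**input:** $N$, $(w,P)$, and a finite set $\mathcal V$ containing $0$
Set $S_0=\mathcal V$
**repeat** {**for** $i=0,1,\dots$}
  Let $a^{(i)}=0$ if $i=0$, and otherwise let $a^{(i)}$ be a pivot of $S_i$
  Sweep from $a^{(i)}$, obtaining $(u^{(i)},v^{(i)},e^{(i)})$, and set $r_i=\|v^{(i)}-a^{(i)}\|$
  $S_{i+1}=\{a\in S_i\mid\|a-v^{(i)}\|<r_i/4\}$
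**until** $S_{i+1}=\emptyset$
**return** a triple with the smallest $\|e^{(i)}\|$, and the count $\bar q=1+|S_1|$

---

To *refine* a triple $(u,v,e)$ means to replace it by the result of a sweep from $v$.

**Lemma 7.** *Algorithm 3.2.1 makes one sweep if $S_1=\emptyset$, and at most $2+\log_2|S_1|$ sweeps otherwise. After its output has been refined $l\ge0$ times, the resulting triple satisfies*

$$\|e\|\le\tfrac13\,19^{-l}\operatorname{dist}(v,\mathcal V). \tag{11}$$

*If $v=0$, then $S_1=\emptyset$. Otherwise,*

$$\left\{a\in\mathcal V\mid\|a-v\|\le\tfrac19\|v\|\right\}\subseteq S_1\subseteq\left\{a\in\mathcal V\mid\|a-v\|<\tfrac12\|v\|\right\}. \tag{12}$$

*Proof.* We claim that $|S_{i+1}|\le|S_i|/2$ for $i\ge1$. Suppose not. Then $r_i>0$, and $S_{i+1}$ has diameter at most $r_i/2$. By the definition of a pivot, the closed ball of radius $r_i/2$ about $a^{(i)}$ contains more than half of $S_i$, so it meets $S_{i+1}$. But all points of $S_{i+1}$ are farther than $3r_i/4$ from $a^{(i)}$. This contradiction proves the claim, and the bound on the number of sweeps follows.

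Let $a^*\in\mathcal V$ attain $D=\operatorname{dist}(v^\circ,\mathcal V)$. It is discarded in some round $i$, and then (10) gives

$$D\ge\|a^*-v^{(i)}\|-\|v^{(i)}-v^\circ\|\ge r_i/4-r_i/20=r_i/5.$$

The returned triple therefore has $\|e\|\le r_i/20\le D/4$. By (10), each refinement divides $\|e\|$ by at least $19$. Hence $\|e\|\le19^{-l}D/4$ and $\operatorname{dist}(v,\mathcal V)\ge D-\|e\|\ge3D/4$, which proves (11).

Finally, $r_0=\|v^{(0)}\|$ and $\|e\|\le\|e^{(0)}\|\le r_0/20$. Thus $\|v-v^{(0)}\|\le r_0/10$ and $0.9r_0\le\|v\|\le1.1r_0$. If $v=0$, then $r_0=0$ and $S_1=\emptyset$. Otherwise, (12) follows from the triangle inequality, since $1.1/9+0.1<0.25$ and $0.25+0.1<0.9/2$. $\square$

### 3.3 An exact simulation of an arbitrary resolvent method

Once $e$ is small enough, we remove it by changing the correction near $v$. We use a localized interpolant of the kind found in Whitney's extension theorem [20].

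**Lemma 8.** *For $v,e\in\mathcal H$ and $\rho>0$, let*

$$\beta_{v,e,\rho}(\xi)=\langle e,\xi-v\rangle\left(\max\{0,\,1-\|\xi-v\|^2/\rho^2\}\right)^3.$$

*This function is $C^2$ and has gradient $e$ at $v$. It vanishes with its first two derivatives when $\|\xi-v\|\ge\rho$, and its Hessian has norm at most $10\|e\|/\rho$ everywhere.*

*Proof.* Only the last claim needs calculation. With $h=(\xi-v)/\rho$ and $t=\|h\|^2\le1$, the Hessian is

$$\tfrac1\rho\left[-6(1-t)^2\big(e\otimes h+h\otimes e+\langle e,h\rangle I\big)+24(1-t)\langle e,h\rangle\,h\otimes h\right].$$

Its norm is at most $(\|e\|/\rho)\sqrt t\,(1-t)(18+6t)$, and $\sqrt t\,(1-t)<0.39$ on $[0,1]$. $\square$

---

**Algorithm 3.3.1** Exact simulation of a resolvent method

---

**initialization:** $\phi_0=\frac\delta4\|\cdot\|^2$ and $\mathcal V_0=\{0\}$
**for** $k=1,2,\dots$ **do**
  Receive the request $(w^k,P_k)$
  Run Algorithm 3.2.1 with $N=\nabla\phi_{k-1}$ and $\mathcal V=\mathcal V_{k-1}$, obtaining $(u,v,e)$ and $\bar q_k$
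  **while** $\|e\|>\dfrac{\delta\operatorname{dist}(v,\mathcal V_{k-1})}{400\,\bar q_k(\bar q_k+1)}$ **do** refine $(u,v,e)$
  Set $(u^k,v^k,e^k)=(u,v,e)$ and $\rho_k=\frac1{20}\operatorname{dist}(v^k,\mathcal V_{k-1})$
  Set $\beta_k=\beta_{v^k,e^k,\rho_k}$ if $\rho_k>0$, and $\beta_k=0$ otherwise
  $\phi_k=\phi_{k-1}+\beta_k$ and $\mathcal V_k=\mathcal V_{k-1}\cup\{v^k\}$
  Answer with $\hat u^k=w^k-P_kv^k$ and $v^k$
**end for**

---

If the method uses function values, the answer also includes $F(u^k)+\langle\nabla\phi_k(v^k),v^k\rangle-\phi_k(v^k)$.

The cost of a request depends on how many earlier residuals resemble the current one. Define

$$q_k=1+\left|\left\{j<k\mid\|v^j-v^k\|<\tfrac12\|v^k\|\right\}\right|\le k.$$

**Proposition 9.** *Let $T$ be maximal monotone, let Assumption 2 hold, and let Algorithm 3.3.1 answer the requests of any resolvent method. Then the $k^{\text{th}}$ request uses at most*

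$$5+\tfrac32\log_2q_k+\tfrac14\log_2(1/\delta) \tag{13}$$

*calls to $\mathcal S$. Furthermore, there is a convex function $\phi$ with $\phi(0)=0$, depending on the run, such that $\nabla\phi$ is a $\delta$-correction and*

$$(u^k,v^k)\in T\qquad\qquad\hat u^k=u^k+\nabla\phi(v^k)\qquad\forall\,k. \tag{14}$$

*Consequently, the entire run is the exact run of the method on $\hat T=T_{\nabla\phi}$, and $\|\hat u^k-u^k\|\le\delta\|v^k\|$ for all $k$.*

*Proof.* We first show by induction that every request is completed and that

$$0\preceq\nabla^2\phi_k\preceq\delta I\qquad\quad\phi_k(0)=0\qquad\quad\nabla\phi_k(0)=0. \tag{15}$$

This holds for $k=0$. Suppose it holds for all indices below $k$, so that Lemma 7 applies to requests $1,\dots,k$.

By (12), $\bar q_k\le q_k$. The search makes at most $2+\log_2q_k$ sweeps. By (11), the number of refinements is at most $\lceil\log_{19}(800q_k^2/(3\delta))\rceil$. Since $\log_219>4$ and $800/3<19^2$, the total is bounded by (13).

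For $j\le k$, let $B_j$ be the open ball of radius $\rho_j$ about $v^j$. Lemma 8 and the stopping test give

$$\|\nabla^2\beta_j\|\le c_j\stackrel{\text{def}}{=}\frac{\delta}{2\bar q_j(\bar q_j+1)}.$$

Since $0\in\mathcal V_{j-1}$, we have $\rho_j\le\|v^j\|/20$. If $i<j$ and $B_i$ meets $B_j$, then

$$\|v^i-v^j\|<\tfrac1{20}\left(2\|v^j\|+\|v^i-v^j\|\right),$$

so $\|v^i-v^j\|<\frac2{19}\|v^j\|$. By (12), $v^i$ then belongs to the set $S_1$ formed at request $j$.

Now fix $\xi\in\mathcal H$, and let $j_1<j_2<\cdots$ be the indices of the balls containing $\xi$. Their centers are distinct, because a ball is nonempty only if its center has not been recorded before. It follows that $\bar q_{j_i}\ge i$, and therefore

$$\sum_{j:\ \xi\in B_j}c_j\le\sum_{i\ge1}\frac{\delta}{2i(i+1)}=\frac\delta2. \tag{16}$$

As $\nabla^2\phi_0=\frac\delta2I$ and no ball contains $0$, this proves (15) and completes the induction.

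We next pass to the limit. If $\xi\in B_j$, then $\rho_j\le\|\xi\|/19$. Integrating from a nearest boundary point of $B_j$ gives $\|\nabla\beta_j(\xi)\|\le c_j\rho_j$ and $|\beta_j(\xi)|\le c_j\rho_j^2$. By (16), $\phi_k$ and $\nabla\phi_k$ converge pointwise, say to $\phi$ and $N$. The inequalities

$$0\le\phi_k(\xi')-\phi_k(\xi)-\langle\nabla\phi_k(\xi),\xi'-\xi\rangle\le\tfrac\delta2\|\xi'-\xi\|^2$$

pass to the limit. Thus $\phi$ is convex and differentiable with $\nabla\phi=N$. By (15), $\phi(0)=0$ and $N$ is a $\delta$-correction.

Finally, we have $\nabla\beta_k(v^k)=e^k$. This is also true when $\rho_k=0$, since the stopping test then forces $e^k=0$. For $j>k$, the function $\beta_j$ vanishes near $v^k$, because $v^k\in\mathcal V_{j-1}$. Hence $\phi(v^k)=\phi_k(v^k)$ and, by (9),

$$\nabla\phi(v^k)=\nabla\phi_{k-1}(v^k)+e^k=w^k-u^k-P_kv^k=\hat u^k-u^k.$$

This proves (14). Therefore $(\hat u^k,v^k)\in\hat T$ and $\hat u^k+P_kv^k=w^k$, so every answer is exact for $\hat T$. By (8), any reported function values are also exact. $\square$

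### 3.4 Transferring convergence guarantees

**Corollary 10.** *In the setting of Proposition 9, the following hold.*

1. *Supp*ose a statement about the requests, the answers, the zero set, and the range is valid for the method's exact run on every maximal monotone operator. Then it is valid for the simulated run on $T$. This includes residual bounds, with their constants, and weak or strong convergence to a zero. If $v^k\to0$, convergence of $\{\hat u^k\}$ implies the same convergence of $\{u^k\}$.*
2. *If $T$ satisfies an error bound with constant $\kappa$, or is $\mu$-strongly monotone, then the simulated run has the exact method's guarantees for the constant $\kappa+\delta$ or $\mu/(1+\delta\mu)$, respectively.*
3. *If $T=\partial F$, then the method's guarantees for closed proper convex functions apply to $\hat F$, and $F(u^k)-\inf F\le\hat F(\hat u^k)-\inf\hat F$ whenever the infimum is finite.*
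4. *If $\|v^k\|\le Cr^{k-j}\|v^j\|$ for all $j\le k$, where $r\in(0,1)$, then the number of calls to $\mathcal S$ per request is bounded independently of $k$.*

*Proof.* Parts 1–3 follow from Proposition 9 and Lemma 5. In part 4, an index $j$ counted by $q_k$ satisfies $\|v^j\|<\frac32\|v^k\|\le\frac32Cr^{k-j}\|v^j\|$. Hence $k-j<\log(3C/2)/\log(1/r)$. $\square$

The corollary applies without further analysis to the long relaxation schedules of [19] and to all the minimax optimal methods of [22]. It does not assume that $T$ has a zero. Thus it also transfers results on convergence of $v^k$ to the least-norm point of $\operatorname{cl}\operatorname{ran}T$, which are used to detect infeasibility.

**Remark:** The bound (13) counts calls to the solver. Algorithm 3.3.1 also stores the vectors $v^j$ and $e^j$, and each sweep uses $O(k)$ vector operations. Pivots can be computed from stored pairwise distances.

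### 3.5 A variant with bounded work and storage

Many convergence proofs use monotonicity only between consecutive answers, and between an answer and a solution. For such proofs, it is enough to remember two vectors. We take $\delta=1/40$ and $\eta=1/200$.

---

**Algorithm 3.5.1** Simulation with two stored vectors

---

**initialization:** $v^0=d^0=0$
**for** $k=1,2,\dots$ **do**
  Receive the request $(w^k,P_k)$
  Let $\chi_k(v)=\max\{0,\,1-2\|v-v^{k-1}\|/\|v^{k-1}\|\}$, with $\chi_k=0$ if $v^{k-1}=0$
  Run Algorithm 3.2.1 with $N(v)=3\eta v+\chi_k(v)d^{k-1}$ and $\mathcal V=\{0,v^{k-1}\}$
  **while** $\|e\|>\eta\operatorname{dist}(v,\mathcal V)$ **do** refine $(u,v,e)$
  Set $(u^k,v^k)=(u,v)$ and $d^k=\chi_k(v)d^{k-1}+e$
  Answer with $\hat u^k=w^k-P_kv^k$ and $v^k$
**end for**

---

**Proposition 11.** *Under Assumption 2, Algorithm 3.5.1 makes at most four calls to $\mathcal S$ per request. It produces pairs $(u^k,v^k)\in T$ with $\|\hat u^k-u^k\|\le\|v^k\|/50$, and for all $k\ge1$ and $u^*\in\operatorname{zer}T$,*

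$$\langle\hat u^{k+1}-\hat u^k,v^{k+1}-v^k\rangle\ge0\qquad\qquad\langle\hat u^k-u^*,v^k\rangle\ge0. \tag{17}$$

*Proof.* Suppose that $\|d^{k-1}\|\le\eta\|v^{k-1}\|$, as is true for $k=1$. Then $\chi_k(\cdot)d^{k-1}$ is $2\eta$-Lipschitz and vanishes at $0$, so $N$ is a $\delta$-correction. Since $|S_1|\le1$, the search takes at most two sweeps. By (11), two refinements suffice.

Let $t=\|v^k-v^{k-1}\|$. Then

$$\|\chi_k(v^k)d^{k-1}\|\le\eta\max\{0,\|v^{k-1}\|-2t\}\le\eta\max\{0,\|v^k\|-t\},$$

while $\|e\|\le\eta\min\{\|v^k\|,t\}$. Hence $\|d^k\|\le\eta\|v^k\|$, which completes the induction. We also have $(1-\chi_k(v^k))\|d^{k-1}\|\le2\eta t$, so $\|d^k-d^{k-1}\|\le3\eta t$. The claims now follow from $\hat u^k=u^k+3\eta v^k+d^k$, the monotonicity of $T$, and the Cauchy-Schwarz inequality. $\square$

As an illustration, the bound of Lieder [15] and Kim [13] survives with no error term.

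**Corollary 12.** *Suppose Assumption 2 holds, $u^*\in\operatorname{zer}T$, and Algorithm 3.5.1 receives the requests $P_k\equiv P$ and $w^{k+1}=\frac1{k+1}w^1+\frac k{k+1}(2\hat u^k-w^k)$. Then $\|v^k\|_P\le\|w^1-u^*\|_{P^{-1}}/k$ for all $k$.*

*Proof.* The usual argument needs only (17). Let $E_k=k^2\|v^k\|_P^2+k\langle v^k,\hat u^k-w^1\rangle$, so that $E_1=0$. Substituting $w^k=\hat u^k+Pv^k$ into the recursion gives

$$E_k-E_{k+1}=k(k+1)\langle\hat u^{k+1}-\hat u^k,v^{k+1}-v^k\rangle\ge0.$$

Thus $k\|v^k\|_P^2\le\langle v^k,w^1-\hat u^k\rangle\le\langle v^k,w^1-u^*\rangle$. $\square$

## 4 Deriving Approximate ADMM Algorithms

### 4.1 The proximal ADMM with both minimizations inexact

The primal-dual solutions of (P) are the zeros of the maximal monotone operator

$$K(x,p)=\left(\partial f(x)+M^\top p\right)\times\left(\partial g^*(p)-Mx\right).$$

We allow the method to choose $(c,\tau)$ anew at each request, within a fixed compact subset of $\mathbb R_{++}^2$. Let

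$$Q=\begin{bmatrix}cM^\top M+\tau I&M^\top\\M&\frac1cI\end{bmatrix}.$$

Its quadratic form at $(\xi,\pi)$ is $\tau\|\xi\|^2+\frac1c\|cM\xi+\pi\|^2$, so $Q$ is positive definite. Fix $\lambda>0$ with $\lambda Q\preceq I$ for all allowed parameters, and set $T=\lambda K$ and $P=(\lambda Q)^{-1}$. Applying $P$ requires no factorization, because

$$Q^{-1}(\omega_1,\omega_2)=\big(\xi,\ c(\omega_2-M\xi)\big),\qquad\text{where }\xi=\tfrac1\tau(\omega_1-cM^\top\omega_2). \tag{18}$$

Given a center $w=(\bar x,\bar p)$, consider the following approximate form of (1)–(3):

$$y_2\in\partial g(z)-\bar p+c(z-M\bar x) \tag{19}$$

$$p=\bar p+c(M\bar x-z)+y_2 \tag{20}$$

$$y_1\in\partial f(x)+M^\top p+cM^\top(Mx-z)+\tau(x-\bar x). \tag{21}$$

As in [7], $y_1$ and $y_2$ are subgradients of the subproblem objectives. Since $p\in\partial g(z)$, the pair

$$u=(x,p)\qquad\quad v=\lambda\left(y_1+cM^\top(z-Mx)+\tau(\bar x-x),\ z-Mx\right) \tag{22}$$

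belongs to $T$. Direct substitution gives $v/\lambda-Q(w-u)=(y_1+M^\top y_2,\ y_2/c)$. By (18),

$$u+Pv-w=\left(\tfrac1\tau y_1,\ y_2-\tfrac c\tau My_1\right). \tag{23}$$

In particular, the exact step (1)–(3) solves (5).

**Assumption 13.** *Each of (1) and (3) has a solver whose $l^{\text{th}}$ iterate comes with a subgradient of norm at most $\epsilon_l$ times the distance from the starting point to the exact minimizer. The sequence $\epsilon_l\downarrow0$ is the same for all subproblems encountered, but need not be known.*

For example, suppose that each of $f$ and $g$ is the sum of a convex function with Lipschitz gradient and a convex function with a computable proximal map. Both subproblems are strongly convex, so the proximal gradient method meets Assumption 13.

**Proposition 14.** *Under Assumption 13, the procedure $\mathcal S$ can be implemented with a bounded number of inner iterations per call. Hence any resolvent method built from the steps (1)–(3), with $(c,\tau)$ restricted as above, can be simulated in the sense of Proposition 9 with $O(\log(q_k/\delta))$ inner iterations at step $k$. Algorithm 3.5.1 uses $O(1)$ inner iterations per step. The constants depend only on $\|M\|$, $\lambda$, the parameter range, and $\{\epsilon_l\}$.*

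*Proof.* Given the shift $a$, set

$$(x^0,p^0)=w-Pa\qquad\qquad z^0=M\bar x+\tfrac1c(\bar p-p^0).$$

Run the $z$-solver for $l$ iterations from $z^0$, form (20), and run the $x$-solver for $l$ iterations from $x^0$.

Let $(x^*,z^*,p^*)$ be the result of the exact step, and let $\Delta=\|a-V_T^P(w)\|$. Below, $C$ denotes constants depending only on the stated quantities. Since

$$(x^0-x^*,\,p^0-p^*)=P(V_T^P(w)-a)\qquad\qquad z^0-z^*=\tfrac1c(p^*-p^0),$$

both $\|x^0-x^*\|$ and $\|z^0-z^*\|$ are at most $C\Delta$. Thus $\|y_2\|\le C\epsilon_l\Delta$.

Strong convexity gives $\|z-z^*\|\le\|y_2\|/c$, so $p-cz$ is within $3\|y_2\|$ of $p^*-cz^*$. Up to an additive constant, the objective in (3) depends on $(p,z)$ only through the term $\langle p-cz,Mx\rangle$. Its minimizer is therefore within $3\|M\|\|y_2\|/\tau$ of $x^*$. It follows that $\|y_1\|\le C\epsilon_l\Delta$.

By (23), $\|u+Pv-w\|\le C\epsilon_l\Delta$. Lemma 3 now gives (7) for all $l$ beyond some $l_0$ that is independent of $w$ and $a$. Since (7) can be checked, we may try $l=1,2,4,\dots$, at a total cost of at most $4l_0$ iterations of each solver. $\square$

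By (22), $v^k/\lambda$ is a KKT residual of the original problem (P) at the computed triple $(x,z,p)$. The transferred residual bounds therefore measure actual stationarity and feasibility.

### 4.2 Douglas-Rachford splitting without a proximal term

Now let $M=I$, $A=\partial g$, $B=\partial f$, and $\gamma=1/c$. The classical ADMM is then equivalent to the proximal point algorithm for the maximal monotone splitting operator [6, 7]

$$T=\{(r+\gamma b,\ s-r)\mid(s,b)\in B,\ (r,b')\in A,\ r+\gamma b'=s-\gamma b\}.$$

We take $P=I$. As in [7, Section 3.3], suppose that the resolvent of $A$ can be evaluated exactly, and that for any center $w$ a solver produces pairs $(s^l,b^l)\in B$ with $s^l+\gamma b^l\to w$.

**Proposition 15.** *In this setting, suppose that $\partial f$ is at most single-valued. Then each call to $\mathcal S$ in Algorithm 3.3.1 or 3.5.1 can be implemented so that it either terminates finitely or produces a sequence $\{s^l\}$ converging to a zero of $\partial f+\partial g$.*

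*Proof.* Each $(s^l,b^l)$ yields a pair $(u^l,v^l)\in T$ with $u^l+v^l=s^l+\gamma b^l$. By Lemma 3, the call terminates unless $a=V_T(w)$. If $a=V_T(w)=0$, then $s^l$ converges to $(I+\gamma B)^{-1}(w)$, which is a zero of $A+B$.

In both algorithms, every nonzero shift is a residual previously computed from some $(\bar s,\bar b,\bar r,\bar b')$. Suppose that it equals $V_T(w)$, and let $(s,b,r,b')$ be the exact quadruple at $w$. Since $\gamma(b+b')=s-r$ for every such quadruple, we have $s-\bar s=r-\bar r$ and $b-\bar b=-(b'-\bar b')$. Monotonicity of $A$ and $B$ then forces $\langle s-\bar s,b-\bar b\rangle=0$.

Both subgradient inequalities between $s$ and $\bar s$ are therefore tight, so $\bar b\in\partial f(s)$. Thus $b=\bar b$ and $s=w-\gamma\bar b$. To ensure termination, it suffices to test first whether $(w-\gamma\bar b,\bar b)\in B$. $\square$

Here the bounds on the number of calls to $\mathcal S$ still apply, but we do not bound the number of inner iterations within a call.

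## 5 Limits on Exact Simulation

In this section, all step operators equal $I$. We describe an operator $T$ by $V=V_T$, and a reply $(u,v)$ by the pair $(y,v)$, where $y=u+v$ and $V(y)=v$. By Minty's theorem, the possible maps $V$ are exactly those satisfying

$$\langle y-y',V(y)-V(y')\rangle\ge\|V(y)-V(y')\|^2\qquad\forall\,y,y'. \tag{24}$$

Any set of pairs satisfying (24) extends to such a map. We call these sets *compatible*.

### 5.1 The logarithmic cost is necessary

**Proposition 16.** *Let $\delta\in(0,1/40]$. Consider a deterministic procedure that accesses $T$ only through calls satisfying (7) with $P=I$. Suppose that, for every maximal monotone $T$ on $\mathbb R^2$ having a zero, every finite sequence of requests, and all admissible replies, it terminates with answers that are exact for $T_N$ for some $\delta$-correction $N$. Then for each integer $J\ge1$, there is a run in which request number $6J+2$ uses at least $\log_{400}(J/(18\delta))$ calls.*

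*Proof.* We first make the procedure commit to a correction on a fine grid, and then show that it must solve the last subproblem to the resolution of that grid. Write points as $(x,t)$.

*Preliminary requests.* Issue the requests $(j/J,0)$ for $|j|\le3J$, and reply exactly according to $V(x,t)=(x/2,0)$. The answers must have residuals of the form $(h_j,0)$. The numbers $\nu_j=j/J-2h_j$ are the first components of a $\delta$-correction at these residuals. Hence $h_0=0$, and there is a $\delta$-Lipschitz function $\nu:\mathbb R\to\mathbb R$ with $\nu(h_j)=\nu_j$. It follows that $|h_{j+1}-h_j|\le1/J$, $h_{3J}>1$, and $h_{-3J}<-1$. Every point of $[-1,1]$ is thus within $1/J$ of some $h_j$.

*A family of operators.* Choose $t_0\ge0$ larger than the second coordinates of all centers used so far, and define

$$\psi(t)=\min\left\{1,\ \frac{\max\{0,t-t_0\}}{2J}\right\}\qquad\quad\varrho\big((x,t),(x',t')\big)=\max\left\{\tfrac12|x-x'|,\ |\psi(t)-\psi(t')|\right\}.$$

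Let $\zeta$ be any real function that is 1-Lipschitz for the pseudometric $\varrho$ and vanishes for $t\le t_0$. Set

$$V_\zeta(x,t)=\left(\tfrac12x+\zeta(x,t),\ \tfrac1J\psi(t)\right).$$

This map agrees with all the replies so far and vanishes at the origin. It also satisfies (24). Indeed, $\Delta t\,\Delta\psi\ge2J(\Delta\psi)^2$, so the two sides of (24) differ by

$$\tfrac14(\Delta x)^2-(\Delta\zeta)^2+\tfrac1J\Delta t\,\Delta\psi-\tfrac1{J^2}(\Delta\psi)^2\ge\tfrac14(\Delta x)^2+(\Delta\psi)^2-(\Delta\zeta)^2\ge0.$$

*The last request.* Let $\ell=t_0+2J+1$ and request $w=(0,\ell)$. The equation $\alpha=h+\nu(h)/2$ defines a bijection $\alpha\mapsto h(\alpha)$ with $h(0)=0$ and $\frac23|\Delta\alpha|\le|\Delta h|\le2|\Delta\alpha|$. Let $Y(\alpha)=(-\nu(h(\alpha)),\ell)$, so that $\varrho(Y(\alpha),Y(\alpha'))\le\frac12|\alpha-\alpha'|$.

Suppose that $|\alpha|\le1/2$ and $\zeta(Y(\alpha))=\alpha$. We claim that any valid answer $v$ for $V_\zeta$ satisfies

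$$\|v-v^*\|\le3\delta/J,\qquad\text{where }v^*=V_\zeta(Y(\alpha))=(h(\alpha),1/J). \tag{25}$$

Let $N=(N_1,N_2)$ be a correction accounting for all the answers, and let $\hat V$ be the residual map of the corrected operator. The map $V_\zeta$ takes the value $(h_j,0)$ only where $x=2h_j$, so $N_1(h_j,0)=\nu_j$. Comparing with an $h_j$ within $1/J$ of $h(\alpha)$ gives $|N_1(v^*)-\nu(h(\alpha))|\le3\delta/J$. Since $|N_2(v^*)|\le1$ and $V_\zeta$ does not depend on $t$ for $t\ge\ell-1$, we have

$$\hat V\big(N_1(v^*)-\nu(h(\alpha)),\ \ell\big)=v^*.$$

Now (25) follows from the nonexpansiveness of $\hat V$.

*The replies.* We maintain a 1-Lipschitz partial function $\zeta$, together with numbers $\alpha$ and $L>0$, such that

$$|\zeta(y)-\alpha|\le\varrho(y,Y(\alpha))-L\qquad\text{wherever }\zeta(y)\text{ is defined}. \tag{26}$$

Initially, $\zeta$ is defined only for $t\le t_0$, and $(\alpha,L)=(0,1)$. If $\alpha$ changes by $L/4$, then (26) remains true with $5L/8$ in place of $L$. Consider a call with center $w'=(x,t)$ and shift $a=(a_1,a_2)$.

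- Suppose that $\varrho(w',Y(\alpha))\ge L/8$. Among the values of $\zeta(w')$ that preserve the Lipschitz condition, choose the one nearest $\alpha$. By (26) and the triangle inequality, its distance from $\alpha$ is at most $\max\{0,\varrho(w',Y(\alpha))-L\}$. Reply exactly at $w'$. Then (26) holds with $L/8$ in place of $L$.

- Otherwise, choose $\alpha'=\alpha\pm L/4$ so that $|x/2+\alpha'-a_1|\ge L/4$. Choose $y=(x\pm L/200,t)$ so that $\varrho(y,Y(\alpha'))\ge L/400$, and set $\zeta(y)=\alpha'$. This preserves the Lipschitz condition by (26), since $\frac14+\frac18+\frac1{400}<1$. The reply at $y$ satisfies (7), since $\frac1{200}\le\frac1{40}(\frac14-\frac1{400})$. Now (26) holds for $(\alpha',L/400)$.

After $i$ calls, we may thus take $L=400^{-i}$, and we have $|\alpha\pm L/4|\le1/2$. For either choice of $\alpha'=\alpha\pm L/4$, we may set $\zeta(Y(\alpha'))=\alpha'$ and extend $\zeta$ to a 1-Lipschitz function on $\mathbb R^2$. The two corresponding values $h(\alpha')$ differ by at least $L/3$. If the procedure answers at this point, (25) must hold for both, so $L/3\le6\delta/J$. This is the claimed bound on $i$. $\square$

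### 5.2 One unshifted solution per request is not enough

The usual relative-error algorithms solve one subproblem per iteration and apply an unshifted test. We show that this information cannot support an exact simulation, even if the center may be moved and the answer may be computed in any way.

**Proposition 17.** *Fix any positive tolerances $\{\sigma_k\}$. Suppose that, at request $w^k$, a deterministic procedure selects one center $\tilde w^k$, receives one pair $(y,v)$ with $v=V(y)$ and $\|y-\tilde w^k\|\le\sigma_k\|v\|$, and reports a residual $\hat v^k$. Then there are a map $V$ on $\mathbb R^5$ satisfying (24) and having a zero, two requests, and admissible replies, for which no $\hat V$ satisfying (24) has*

$$\hat V(w^k)=\hat v^k\quad(k=1,2)\qquad\qquad\|\hat V(w)-V(w)\|\le\tfrac12\|V(w)\|\quad\forall\,w. \tag{27}$$

*Proof.* Suppose that (27) can always be achieved. If all the values in a finite compatible set have positive inner product with some vector $h$, then $(-th,0)$ may be added to the set for large $t$. This observation supplies a zero wherever we do not specify one.

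Let $w^1=0$ and $y_1=\tilde w^1$. Choose orthonormal vectors $\mathbf a,\mathbf d$ perpendicular to $y_1$, and reply with $(y_1,\mathbf a)$. For any $h\perp\mathbf a$, a zero at $h-\mathbf a$ is compatible with this reply. By (27), $\hat V$ must share that zero, so $\langle\mathbf a-h,\hat v^1\rangle\ge0$ for all such $h$. Thus $\hat v^1=\kappa\mathbf a$ for some scalar $\kappa$. The value $V(0)=\mathbf a$ is also compatible, so $\kappa\ge1/2$.

Let $\sigma=\min\{1,\sigma_2\}$, $L=8/\sigma$, and $\ell=10(1+L)$. Request $w^2=\ell\mathbf d$, and write $b=\tilde w^2-w^2$. Choose a unit vector $\mathbf n$ perpendicular to $y_1$, $\mathbf a$, $\mathbf d$, and $b$.

First suppose that $\|b\|\ge3$. Let $\bar b$ and $\bar d$ be the unit vectors along $b$ and $w^2-y_1$, and reply with $(\tilde w^2,\ \mathbf a+\frac12(\bar d+\bar b))$. For the two replies, the left side of (24) equals $\|w^2-y_1\|+\|b\|$ times the right side, so they are compatible. Each of the values $V(w^2)=\mathbf a+\frac12\bar d\pm\mathbf n$ is compatible with both replies: the left side of (24) is at least $3/2$, and the right side is $5/4$. These two values have norm $3/2$ and lie at distance $2$ from each other. No $\hat v^2$ can satisfy (27) for both.

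Now suppose that $\|b\|<3$. Reply with $(y_2,v_2)=(\tilde w^2+\sigma\mathbf n,\ \mathbf a+\sigma\mathbf n)$, which is admissible and compatible with the first reply. A zero at $-6\mathbf a+t\mathbf d$ is compatible with both replies for every real $t$, so $\hat v^2\perp\mathbf d$. Applying (24) to $\hat V$ gives

$$\|\hat v^2-\hat v^1\|^2\le\langle\ell\mathbf d,\hat v^2-\hat v^1\rangle=0,$$

and hence $\hat v^2=\kappa\mathbf a$.

Finally, add the pair

$$y_3=\ell\mathbf d+\mathbf a-L\mathbf n\qquad\qquad v_3=\tfrac3\ell\mathbf d.$$

It is compatible with both replies, because

$$\langle y_3-y_1,v_3-\mathbf a\rangle=2\ge\|v_3-\mathbf a\|^2$$

$$\langle y_3-y_2,v_3-v_2\rangle\ge7+\sigma^2-3\sqrt2\ge2+\sigma^2\ge\|v_3-v_2\|^2.$$

By (27), $\|\hat V(y_3)\|\le9/(2\ell)$. Therefore

$$\langle y_3-w^2,\hat V(y_3)-\hat v^2\rangle\le\frac{9(1+L)}{2\ell}-\kappa\le\frac9{20}-\frac12<0,$$

contradicting (24). $\square$

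Propositions 16 and 17 leave open whether a bounded number of calls per request can achieve (27) with simulated operators that are not of the form $T_N$.
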